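# Confidence regions for the population lasso: sharp bounds on the degrees of freedom saved by singleton intervals

Claude

*Autonomous unpublished manuscript*

**Summary.** Confidence regions for the population lasso have been calibrated with one $\chi^2$ degree of freedom per predictor, although many of the resulting intervals can be the singleton $\{0\}$. We determine how far the critical value can be lowered by counting only the $r$ remaining intervals. Worst case non-coverage lies between two boundary crossing probabilities of a $\chi^2$ random walk, whose boundaries differ by $O(\log r)$. Hence a suitable critical value $r+\{2+o(1)\}\sqrt{r\log\log r}$ is valid and does not involve the number $p$ of predictors. The constant 2 cannot be reduced, and the usual quantile with $r$ degrees of freedom can have coverage arbitrarily close to 0. Our guarantee is asymptotic and uniform. It requires bounded data, lower bounds on the design eigenvalues and the conditional variance, $\log p=o(N^{1/7})$ for sample size $N$, and a fixed but arbitrary cap on $r$. It requires neither sparsity nor a linear model. The counterexamples are heteroscedastic linear models which become ill conditioned as the cap grows.

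*Keywords:* Confidence regions; Gaussian isoperimetry; Law of the iterated logarithm; Random design; Sparsity; Variational inequality

## 1. Introduction

The lasso (Tibshirani, 1996) sets some coefficients exactly to 0, and its users would like to know which of these zeros would persist in a larger sample. Inference for an underlying linear model cannot settle this, because a zero coefficient is indistinguishable from a very small one. Pötscher (2009) and Ewald and Schneider (2018) describe the consequences for confidence sets.

Lu et al. (2017) proposed a different target. Given independent copies $(x_i,y_i)$, $i=1,\ldots,N$, of $(X,Y)\in\mathbb R^p\times\mathbb R$, the lasso estimator $\hat\beta$ solves

$$\min_b\Big\{\frac1N\sum_{i=1}^N(y_i-x_i^Tb)^2+\lambda\|b\|_1\Big\},\tag{1}$$

and the population lasso parameter $\tilde\beta$ solves

$$\min_b\big\{E(Y-X^Tb)^2+\lambda\|b\|_1\big\}.\tag{2}$$

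We omit the intercept throughout. A zero of $\tilde\beta$ is typically stable under small changes of the distribution, so a valid interval for it can be the singleton $\{0\}$.

Lu et al. (2017) obtained simultaneous intervals from a region with one $\chi^2$ degree of freedom for each parameter. Their theory, extended to other penalties by Yu et al. (2020), is for fixed $p$ and a fixed distribution, and they raised growing dimension as an open direction. It seems wasteful to spend a degree of freedom on a coordinate in which the region has no extent. However, the singletons are chosen by the data, and each can change when the region is enlarged. Earlier work offers three ways to let the data reduce a critical value.

(a) *Screening* discards coordinates that are far from relevant. Its threshold either diverges with $N$ (Andrews and Soares, 2010) or comes from a preliminary simultaneous region and grows with the dimension (Berger and Boos, 1994; Romano et al., 2014; Zrnic and Fithian, 2024).

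(b) *Conditional $\chi^2$-tests* count the constraints that are active for each hypothesized value (Al Mohamad et al., 2020; Cox and Shi, 2023). Inverting them involves every candidate, however dense, each with its own critical value.

(c) *Verification* shows that a clearly separated selection needs no multiplicity correction. This is known for rankings (Gutmann and Maymin, 1987; Hung and Fithian, 2019; Sood, 2025), and it gives no conclusion when some comparisons are undecided.

In this paper we let the region count its own degrees of freedom. We enlarge it until, for the first time, at most $r$ intervals differ from $\{0\}$ at a prescribed critical value $c_r^2$. Nothing outside the region is examined.

Our first contribution is an upper bound on the non-coverage of this rule in which $p$ does not appear. It holds for bounded, non-degenerate data with $\log p=o(N^{1/7})$ and any fixed cap on $r$, and it includes the piecewise linear case of Lu et al. (2017). Our second contribution is an example that nearly attains the bound. Together they identify the critical value $r+2\sqrt{r\log\log r}$ as the limit of improvement, if validity is required whatever the conditioning of the problem. The example also shows that the number of *selected* variables is the wrong count: a fit with at most one variable can require $p-1$ degrees of freedom.

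Section 2 defines the region and reduces its analysis to a Gaussian problem. Section 3 gives the two bounds. Section 4 shows that ordinary quantiles suffice when every interval determines a sign. Section 5 describes the least favourable example and gives a lower bound for arbitrary confidence sets. A discussion follows, and proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,c)$ for a closed ball, $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The upper $\alpha$-quantile of the $\chi^2_d$-distribution is $\chi^2_d(\alpha)$. The sequence $S_0=0,S_1,S_2,\ldots$ consists of partial sums of independent $\chi_1^2$-variables.

## 2. Problem transformations

### 2.1. The region and its normal map formulation

Put $\tau=\lambda/2$, $\Sigma=E[XX^T]$, $\gamma=E[XY]$ and $g(b)=\gamma-\Sigma b$. Sample versions carry a circumflex. Problem (2) is equivalent to the variational inequality $g(b)\in\tau\,\partial\|b\|_1$.

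The residuals $\hat\varepsilon_i=y_i-x_i^T\hat\beta$ are the same for all solutions of problem (1). Let $\hat V$ be the sample covariance matrix, with divisor $N$, of the vectors $x_i\hat\varepsilon_i$. Define

$$\mathcal R_N(c)=\{b:\ \hat g(b)+N^{-1/2}\hat V^{1/2}v\in\tau\,\partial\|b\|_1\ \text{ for some }\|v\|\le c\}.\tag{3}$$

If $\Gamma$ denotes soft thresholding at $\tau$, the sample normal map is $F_N(z)=z-\Gamma z-\hat g(\Gamma z)$. Then $\mathcal R_N(c)$ is the image under $\Gamma$ of $\{z:\sqrt N F_N(z)\in\hat V^{1/2}\mathbb B(0,c)\}$. This is the construction of Lu et al. (2017), with the normal map itself in place of its estimated derivative.

Equivalently, $\mathcal R_N(c)$ consists of all lasso solutions for the responses $y_i+w_i\hat\varepsilon_i$, where $\sum_iw_i=0$ and $\|w\|\le c$. It is therefore well defined when $p>N$.

Let $U_N(c)$ be the union of the supports of the members of $\mathcal R_N(c)$. The simultaneous interval for coordinate $j$ is $\{0\}$ exactly when $j\notin U_N(c)$. Given a cap $m\ge1$ and radii $0<c_0\le\dots\le c_m$, put

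$$\hat r=\min\{0\le r\le m:|U_N(c_r)|\le r\},\qquad \mathcal C_N=\mathcal R_N(c_{\hat r}).\tag{4}$$

If there is no such $r$, put $\mathcal C_N=\mathbb R^p$. Otherwise exactly $\hat r$ intervals differ from $\{0\}$. For fixed $p$, taking $m=p$ removes the cap.

**Assumption 1.** The distribution of $(X,Y)$ belongs to the class $\mathcal P(K)$ defined by the following conditions.

(a) $|Y|\le K$ and $|X_j|\le K$ for all $j$.

(b) The smallest eigenvalue of $\Sigma$ is at least $1/K$.

(c) $\operatorname{var}(Y\mid X)\ge1/K$ almost surely.

**Assumption 2.** As $N\to\infty$, the numbers $K$ and $m$ and the radii are fixed, and $p=p_N\ge m$ satisfies $(\log p)^7/N\to0$.

The penalty $\lambda>0$ is non-random and may depend on $N$ in any way.

### 2.2. Conversion to a Gaussian problem

For a non-singular $p\times p$ matrix $A$ with rows $a_j^T$, let

$$b(x)=\arg\min_b\big\{\tfrac12b^T\Sigma b-(\gamma+Ax)^Tb+\tau\|b\|_1\big\}.\tag{5}$$

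Thus $b(0)=\tilde\beta$. With $\xi\sim\mathcal N(0,I_p)$, let $\mathcal R(c)$ be the image of $\mathbb B(\xi,c)$ under $b(\cdot)$, and let $U(c)$ be the union of the supports of its members.

**Lemma 1.** Suppose that assumptions 1 and 2 hold, and fix $\eta\in(0,1)$ and $\bar c<\infty$. Consider at most $(2p+1)^m$ non-random pairs $(W_a,c_a)$ with $\eta<c_a\le\bar c$. Each $W_a$ is a semialgebraic set of vectors supported on an index set $U_a$ of size at most $m$. There is a non-singular $A$, depending on $N$, $\lambda$ and the distribution, such that

$$\operatorname{Prob}\{\mathcal R_N(c_a)\subset W_a\text{ for some }a\}\le\operatorname{Prob}\{\mathcal R(c_a-\eta)\subset W_a\text{ for some }a\}+o(1).$$

The remainder is uniform over $\mathcal P(K)$, $\lambda$ and the pairs.

The lemma can hold for $p>N$ because optimality of a sparse solution can be checked one additional coordinate at a time.

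## 3. Inference for population lasso parameters

We measure the performance of rule (4) by its worst case non-coverage

$$\alpha_m=\sup\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P(K),\ \lambda>0}\operatorname{Prob}(\tilde\beta\notin\mathcal C_N).$$

The outer supremum is over all $K$ and all sequences $p_N$ allowed by assumption 2. Thus $\alpha_m$ depends only on $c_0,\ldots,c_m$.

### 3.1. An upper bound on non-coverage

**Theorem 1.** For $\omega\in(0,1)$ put $\ell_r(\omega)=18\log\{2(r+1)^3/\omega\}$. Then

$$\alpha_m\le\operatorname{Prob}\{S_r\ge c_r^2-\ell_r(\omega)\text{ for some }0\le r\le m\}+\omega .$$

For example, a union bound shows that $\alpha_m\le\alpha$ for every $m$ if

$$c_r^2=\chi^2_{r+1}\Big\{\frac{\alpha}{2(r+1)(r+2)}\Big\}+\ell_r(\alpha/2).$$

As in Zrnic and Fithian (2024), the proof compares a random set of coordinates with a non-random one. Here we order the coordinates by how easily they become active and remove the noise from their scores one at a time. Each step costs one degree of freedom and exhibits one non-singleton interval. We stop when every remaining coordinate is hard to activate. Gaussian isoperimetry then shows that, however many remain, it is unlikely that one of them is active while only a few are nearly active.

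### 3.2. A matching lower bound

Let $\hat s$ be the number of non-zero coordinates of $\hat\beta$.

**Theorem 2.** Let $p=m\ge2$, and fix the radii, $\lambda>0$ and $\omega>0$. There is a finitely supported distribution, not depending on $N$, such that

$$\liminf_{N\to\infty}\operatorname{Prob}(\tilde\beta\notin\mathcal C_N)\ge\operatorname{Prob}\{S_{r-1}>c_r^2\text{ for some }2\le r\le m\}-\omega$$

and $\liminf_N\operatorname{Prob}(\hat s\le1)\ge1-\omega$. This distribution belongs to $\mathcal P(K)$ for some $K$, and $E[Y\mid X]$ is linear.

The boundaries in the two theorems differ by $O(\log r)$, whereas $S_r$ fluctuates on the scale $\sqrt r$. This gives sharp conclusions.

**Corollary 1.**

(a) If $c_r^2=r+z\sqrt{2m}$ for a fixed $z>0$, then $\alpha_m\to2\bar\Phi(z)$ as $m\to\infty$.

(b) If a non-decreasing infinite sequence of radii satisfies

$$\limsup_{r\to\infty}\frac{c_r^2-r}{\sqrt{r\log\log r}}<2,$$

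then $\alpha_m\to1$. This includes $c_r^2=\chi^2_{r+d}(\alpha)$ for any fixed $d\ge1$ and $\alpha\in(0,1)$.

(c) For each $\alpha\in(0,1)$ there is a non-decreasing sequence with $c_r^2=r+\{2+o(1)\}\sqrt{r\log\log r}$ and $\alpha_m\le\alpha$ for all $m$.

If we inspect only the size of the fitted model, at most one degree of freedom can be saved.

**Corollary 2.** Fix $p\ge2$, $\lambda>0$ and positive numbers $d_0,\ldots,d_p$. Suppose that $\mathcal R_N(d_{\hat s})$ has asymptotic coverage at least $1-\alpha$ at every distribution in $\bigcup_K\mathcal P(K)$. Then $\max(d_0,d_1)^2\ge\chi^2_{p-1}(\alpha)$.

## 4. Inference when all signs are determined

Call $\mathcal R_N(c)$ *decisive* if all its members have the same sign vector in $\{-1,0,1\}^p$.

There is a simple sufficient condition. Let $J$ be the support of $\hat\beta$, with $\hat\Sigma_{JJ}$ non-singular. While the signs are unchanged, the active coefficients and the inactive scores are affine in the perturbation. Each ranges over its estimate plus or minus $c$ sandwich standard errors. The region is decisive if these intervals exclude 0 for $\hat\beta_j$, $j\in J$, and lie inside $(-\tau,\tau)$ for $\hat g_j(\hat\beta)$, $j\notin J$. They correspond to the individual intervals of Lu et al. (2017) in their linear case.

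**Theorem 3.** Suppose that assumptions 1 and 2 hold. Fix $c>0$ and $\alpha\in(0,1)$, and put $q_d^2=\chi^2_{\max(d,1)}(\alpha)$. The following bounds hold uniformly over $\mathcal P(K)$ and $\lambda$.

(a) $\operatorname{Prob}\{\hat s\le m,\ \mathcal R_N(c)\text{ is decisive},\ \operatorname{sgn}\hat\beta\ne\operatorname{sgn}\tilde\beta\}\le2\bar\Phi(c)+o(1)$.

(b) $\operatorname{Prob}\{\hat s\le m,\ \mathcal R_N(q_{\hat s})\text{ is decisive},\ \tilde\beta\notin\mathcal R_N(q_{\hat s})\}\le\alpha+o(1)$.

No constant smaller than $2\bar\Phi(c)$ is valid in part (a) for all $K$, even when $p=m=2$.

Thus we may declare the whole sign pattern correct whenever each unadjusted 95% interval passes the check above. The asymptotic probability of a false declaration is at most 5%. The proof adapts the argument of the rank verification literature, in particular Sood (2025), to the lasso polyhedra of Lee et al. (2016).

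## 5. Examples

### 5.1. Example 1: a design that hides its degrees of freedom

In the distribution of theorem 2, $\tilde\beta=0$ and $g(0)=\tau\mathbf 1$, so every variable is on the point of entering. The predictors are equicorrelated and nearly collinear, so essentially only the largest score produces an active variable. In terms of standardized noise $x$, the scores fluctuate as

$$M^{-1}x_1,\quad M^{-2}(\rho x_2-x_1),\quad M^{-3}(\rho x_3-x_2),\quad\ldots,$$

with $M$ large and $\rho$ small.

Variable $r+1$ can enter only when none of the first $r$ fluctuations is appreciably positive on its own scale. This forces $x_1,\ldots,x_{r-1}$ to be close to 0. A ball about $\xi$ therefore needs squared radius about $S_{r-1}$ before it can reach either a later variable or $\tilde\beta$. Rule (4) stops too early if the random walk ever crosses its boundary.

### 5.2. Example 2: a penalty near the universal threshold

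Let $X_1,\ldots,X_p,\varepsilon$ be independent random signs and let $Y=X^T\beta+\varepsilon$. The support $J$ of $\beta$ and its non-zero entries are fixed. Suppose that $p\to\infty$ and $(\log p)^7/N\to0$, and take

$$\tau=\theta\sqrt{2\log(p)/N},\qquad K\ge2+\|\beta\|_1 .$$

**Theorem 4.** The following statements hold in this model.

(a) Let $\theta>1$. For each fixed $c$, with probability tending to 1, all members of $\mathcal R_N(c)$ have the sign vector of $\beta$. In particular $\operatorname{Prob}(\hat r=|J|)\to1$ if $m\ge|J|$.

(b) Let $0<\theta<1$. Let $\mathcal D_N$ be any confidence sets for $\tilde\beta$ with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P(K)$, and let $\hat U$ be the union of the supports of their members. Then $\limsup_N\operatorname{Prob}(|\hat U|\le p^{(1-\theta)/4})\le\alpha$.

Hence our regions give singletons for all noise variables at the smallest penalty, to first order, at which any uniformly valid method can do so. Bonferroni intervals for the scores add a second term $\sqrt{2\log(p)/N}$ to the largest noise score, which moves their threshold to $\theta=2$.

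## 6. Discussion

Singleton intervals can be removed from the degrees of freedom at a price that does not depend on how many there are. In the worst case this price is that of optional stopping of a $\chi^2$ random walk.

The results have several limitations. The term $\ell_r$ is negligible for large $r$ but numerically large for small $r$, so theorem 3 is the more practical result when it applies. We do not know whether $\ell_r$ can be replaced by a bounded number of extra degrees of freedom. In theorem 2 the constant $K$ depends on $m$, and we do not claim that the iterated logarithm is necessary for fixed $K$. Theorem 2 concerns rule (4), whereas theorem 4, part (b), concerns all methods. A growing cap and a data-driven penalty are not covered.

## Appendix A: Proofs

### A.1. Proof of lemma 1

Constants depend only on $K$, $m$, $\bar c$ and $\eta$, and $N$ is large. Put $\Delta=\{\log(pN)/N\}^{1/2}$. By Hoeffding's inequality, with probability $1-o(1)$ all sample moments of $(X,Y)$ of order at most 4 are within $C\Delta$ of their expectations. Call this event $\mathcal E$.

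Say that $b$ is *$t$-optimal on $T$* if $g_j(b)$ is within $t$ of $\tau\partial|b_j|$ for every $j\in T$. Suppose that $b$ and $b'$ are both supported and $t$-optimal on $T$, where $|T|\le2m$. Monotonicity of the subdifferential gives $(b-b')^T\Sigma(b-b')\le2t\|b-b'\|_1$, so

$$\|b-b'\|_1\le Ct.\tag{6}$$

*Step 1: a non-random centre.* Suppose that $\mathcal E$ holds and $\mathcal R_N(c_a)\subset W_a$. Then $\hat\beta$ is supported on $U_a$. Comparison with $b=0$ in problem (1) bounds $\hat\beta^T\hat\Sigma\hat\beta$, so $\|\hat\beta\|\le C_1$. Consequently $\hat\beta$ is $C_2\Delta$-optimal on all coordinates.

Let $\mathcal B$ be the non-random set of vectors with at most $m$ non-zero entries that have these two properties. If $\mathcal B$ is empty, the left-hand side in the lemma is $o(1)$. Otherwise fix $b^\circ\in\mathcal B$ and put

$$V=\operatorname{cov}\{X(Y-X^Tb^\circ)\},\qquad A=(V/N)^{1/2},\qquad \zeta_N=\sqrt N\{\hat g(b^\circ)-g(b^\circ)\}.$$

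The entries of $V$ are bounded, and $V\succeq E[XX^T\operatorname{var}(Y\mid X)]\succeq K^{-2}I$. On the event considered, inequality (6) gives $\|\hat\beta-b^\circ\|_1\le C\Delta$. Hence all entries of $\hat V-V$ are at most $C\Delta$ in absolute value. Also $\|\zeta_N\|_\infty\le C\sqrt N\Delta$.

*Step 2: one additional coordinate at a time.* For each $a$ and $j$ put $T=U_a\cup\{j\}$, and give $\mathbb R^T$ the norm $\|z\|_T=\|V_{TT}^{-1/2}z\|$. Let $b_{[T]}(z)$ minimize the objective in expression (5) over vectors supported on $T$, with linear coefficient $\gamma_T+z/\sqrt N$. Define

$$G_{aj}(c)=\{z\in\mathbb R^T:\ b_{[T]}(z')\in W_a\text{ whenever }\|z'-z\|_T\le c\}.$$

We claim that, on $\mathcal E$,

$$\mathcal R_N(c_a)\subset W_a\ \Longrightarrow\ (\zeta_N)_T\in G_{aj}(c_a-\eta/2)\text{ for all }j.\tag{7}$$

Take $z'$ with $\|z'-(\zeta_N)_T\|_T\le c_a-\eta/2$ and let $b=b_{[T]}(z')$. Both $b$ and $\hat\beta$ are $C\Delta$-optimal on $T$, so inequality (6) and step 1 give $\|b-b^\circ\|_1\le C\Delta$. Now

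$$\hat g(b)=g(b)+\zeta_N/\sqrt N-(\hat\Sigma-\Sigma)(b-b^\circ).$$

Therefore $\hat g_T(b)+h/\sqrt N\in\tau\partial\|b_T\|_1$, where $h=z'-(\zeta_N)_T+O(\sqrt N\Delta^2)$. Since $\sqrt N\Delta^2\to0$, we have $\|\hat V_{TT}^{-1/2}h\|\le c_a$. Thus $h=(\hat V^{1/2}v)_T$ for some $\|v\|\le c_a$.

As $\hat\Sigma_{TT}$ is positive definite, $b$ is the unique minimizer, among vectors supported on $T$, of the sample problem perturbed by $v$. The unrestricted perturbed problem is a lasso problem and has a minimizer. That minimizer lies in $\mathcal R_N(c_a)\subset W_a$, so it is supported on $T$ and equals $b$. This proves implication (7).

For $\zeta=V^{1/2}\xi$ we have, in the other direction,

$$\zeta_T\in G_{aj}(c)\text{ for all }j\ \Longrightarrow\ \mathcal R(c)\subset W_a.\tag{8}$$

Indeed, let $x\in\mathbb B(\xi,c)$. Then $\|(V^{1/2}x)_T-\zeta_T\|_T\le c$. So, for every $j$, the minimizer of problem (5) restricted to $U_a\cup\{j\}$ lies in $W_a$ and equals the minimizer restricted to $U_a$. The latter therefore satisfies the optimality condition at every $j$, and it is $b(x)$.

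*Step 3: normal approximation.* We use Lindeberg's method with smoothed maxima, following Chernozhukov et al. (2013); see Peccati and Turchi (2023) for min–max statistics.

Let $\phi_{aj}(z)$ be the $\|\cdot\|_T$-distance from $z_T$ to $G_{aj}(c_a-\eta/2)$, truncated at 1. Put $\Psi=\min_a\max_j\phi_{aj}$. By implications (7) and (8), it suffices to show that

$$\operatorname{Prob}\{\Psi(\zeta_N)=0\}\le\operatorname{Prob}\{\Psi(\zeta)<\eta/2\}+o(1).\tag{9}$$

Each $\phi_{aj}$ is a $C$-Lipschitz function of at most $m+1$ coordinates. Mollify it with error at most $\eta/16$, so that its $k$th derivative in a direction $v$ is bounded by $C\|v\|_\infty^k$ for $k=1,2,3$.

For $n$ functions $f_i$, the function $F=\kappa^{-1}\log\sum_i\exp(\kappa f_i)$ is within $\kappa^{-1}\log n$ of their maximum. Its directional derivatives are

$$F'=Ef',\qquad F''=Ef''+\kappa\operatorname{var}(f'),\qquad F'''=Ef'''+3\kappa\operatorname{cov}(f',f'')+\kappa^2E(f'-Ef')^3,$$

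where moments use weights proportional to $\exp(\kappa f_i)$. Smooth the maximum and the minimum in $\Psi$ in this way, with $\kappa$ a large multiple of $\log(pN)$. The result $\tilde\Psi$ is within $\eta/8$ of $\Psi$, and its $k$th directional derivative is bounded by $C\kappa^{k-1}\|v\|_\infty^k$.

Compose $\tilde\Psi$ with a smooth non-increasing function that equals 1 up to $\eta/8$ and 0 from $\eta/4$. The composition $f$ lies between the indicators of $\{\Psi=0\}$ and $\{\Psi<\eta/2\}$, and $|f'''|\le C\kappa^2\|v\|_\infty^3$.

The vector $\zeta_N$ is a normalized sum of independent centred vectors with covariance $V$ and bounded entries. Replace these one at a time by Gaussian vectors. Taylor's formula and $E\|\zeta\|_\infty^3\le C\log^{3/2}(pN)$ give

$$|Ef(\zeta_N)-Ef(\zeta)|\le CN^{-1/2}\log^{7/2}(pN)\to0.$$

This proves inequality (9). ∎

### A.2. Proof of theorem 1

We use the Gaussian isoperimetric inequality (Borell, 1975). Let $B$ and $B'$ be Borel sets in a Euclidean space with standard Gaussian measure $\nu$, and suppose that $B+\mathbb B(0,\delta)\subset B'$. Then

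$$\Phi^{-1}\{\nu(B')\}\ge\Phi^{-1}\{\nu(B)\}+\delta.\tag{10}$$

The ratio $\Phi(t-\delta)/\Phi(t)$ increases with $t$, by log-concavity. Hence

$$\nu(B)\le2\bar\Phi(\delta)\,\nu(B')\qquad\text{if }\nu(B')\le\tfrac12.\tag{11}$$

Put $\delta_r=\ell_r(\omega)^{1/2}/3$. We first work in problem (5), with any non-singular $A$.

*Step 1: a non-random ordering.* Suppose that $J_k=\{j_1,\ldots,j_k\}$ has been chosen, starting from $J_0=\emptyset$. Let

$$H_k=\{x:a_j^Tx=0\text{ for all }j\in J_k\},$$

and let $\xi^{(k)}$ be the orthogonal projection of $\xi$ on $H_k$. For $j\notin J_k$ and $x\in H_k$, let $d_{kj}(x)$ be the distance from $x$ to $\{x'\in H_k:b_j(x')\ne0\}$, which is infinite if that set is empty. Its median is

$$\mu_{kj}=\inf\big[t\ge0:\operatorname{Prob}\{d_{kj}(\xi^{(k)})\le t\}\ge\tfrac12\big].$$

Choose $j_{k+1}$ to minimize $\mu_{kj}$, and call the minimum $\mu_k$. Set $\mu_p=\infty$.

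The spaces $H_k$ are non-random, nested and of codimension $k$. We may therefore take $S_k=\|\xi-\xi^{(k)}\|^2$.

*Step 2: three kinds of exceptional event.* For $k\le m$ with $\mu_k<\infty$, let $E_k$ be the event $d_{k,j_{k+1}}(\xi^{(k)})>\mu_k+\delta_k$. Inequality (10) in $H_k$ gives $\operatorname{Prob}(E_k)\le\bar\Phi(\delta_k)$.

For $r\le m$, let $k(r)$ be the first $k$ with $\mu_k>2\delta_r$. For the rest of this step write $k=k(r)$, $\delta=\delta_r$ and

$$n(x,t)=|\{j\notin J_k:d_{kj}(x)\le t\}|,\qquad x\in H_k .$$

Let $F_r$ be the event that $n(\xi^{(k)},\delta)\ge1$ and $n(\xi^{(k)},3\delta)\le r$. For $j\notin J_k$ consider the subsets of $H_k$

$$B_j=\{x:d_{kj}(x)\le\delta,\ n(x,3\delta)\le r\},\qquad B_j'=\{x:d_{kj}(x)\le2\delta,\ n(x,2\delta)\le r\}.$$

The triangle inequality shows that $B'_j$ contains every point of $H_k$ within $\delta$ of a point of $B_j$. We have $\nu(B_j')<\frac12$ because $\mu_{kj}>2\delta$. Moreover, no point belongs to more than $r$ of the sets $B_j'$. Inequality (11) gives

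$$\operatorname{Prob}(F_r)\le\sum_j\nu(B_j)\le2\bar\Phi(\delta)\sum_j\nu(B_j')\le2r\bar\Phi(\delta).$$

Let $G_r$ be the event that $n(\xi^{(k)},\delta)=0$ and $b(\xi^{(k)})\ne\tilde\beta$. The minimizer $b^*$ of problem (5) restricted to $J_k$ is the same for all $x\in H_k$. If $n(\xi^{(k)},\delta)=0$, then $b(x)=b^*$ throughout $H_k\cap\mathbb B(\xi^{(k)},\delta)$. Thus $G_r$ is empty if $b^*=\tilde\beta$.

Otherwise $b^*$ violates the optimality condition at $x=0$, so $\sigma g_j(b^*)>\tau$ for some $j\notin J_k$ and some sign $\sigma$. Then $b(x)\ne b^*$ on the half-space $\{x\in H_k:\sigma a_j^Tx\ge0\}$. On $G_r$, the point $\xi^{(k)}$ is further than $\delta$ from this half-space. Hence $\operatorname{Prob}(G_r)\le\bar\Phi(\delta)$.

Since $\bar\Phi(\delta_r)\le\frac12\exp(-\delta_r^2/2)=\omega/\{4(r+1)^3\}$, all these events together have probability at most

$$\sum_{r\ge0}(2r+2)\bar\Phi(\delta_r)\le\omega .$$

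*Step 3: coverage.* Suppose that no exceptional event occurs. Take any $r\le m$ with $S_r+9\delta_r^2<c_r^2$ and $|U(c_r)|\le r$. Pythagoras's theorem shows that

$$k\le r\ \text{ and }\ d_{kj}(\xi^{(k)})\le3\delta_r\quad\Longrightarrow\quad j\in U(c_r).\tag{12}$$

If $k\le r$ and $k<k(r)$, then $d_{k,j_{k+1}}(\xi^{(k)})\le\mu_k+\delta_k\le3\delta_r$, so $j_{k+1}\in U(c_r)$. Having $k(r)>r$ would put $r+1$ indices in $U(c_r)$. Therefore $k(r)\le r$.

Now take $k=k(r)$. Implication (12) gives $n(\xi^{(k)},3\delta_r)\le r$. As $F_r$ does not occur, $n(\xi^{(k)},\delta_r)=0$. As $G_r$ does not occur, $b(\xi^{(k)})=\tilde\beta$. Finally $S_k\le S_r<c_r^2$, so $\tilde\beta\in\mathcal R(c_r)$. We have proved that

$$\operatorname{Prob}\{|U(c_r)|\le r,\ \tilde\beta\notin\mathcal R(c_r)\text{ for some }r\le m\}\le\operatorname{Prob}\{S_r+\ell_r(\omega)\ge c_r^2\text{ for some }r\le m\}+\omega.\tag{13}$$

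*Step 4: return to the sample.* Apply lemma 1 with one pair for each index set $U$ of size at most $m$. The radius is $c_{|U|}$, and $W_U$ consists of all vectors supported on $U$ other than $\tilde\beta$. Then use inequality (13) with radii $c_r-\eta$, and let $\eta\downarrow0$. ∎

### A.3. Proof of theorem 2

*Step 1: the scores.* Fix $\eta\in(0,1)$ and $R>c_m+1$, and put $\rho=\eta/(2R\sqrt m)$. Define $l_1(x)=x_1$ and $l_k(x)=\rho x_k-x_{k-1}$ for $k\ge2$. For $2\le r\le m$ let

$$Q_r=\{x:\|x\|\le R,\ x_1^2+\dots+x_{r-1}^2\ge\eta^2\}.$$

Suppose that $\|x\|\le R$ and $l_1(x),\ldots,l_r(x)\le0$. Induction gives $x_1,\ldots,x_r\le0$, and $x_{k-1}\ge\rho x_k\ge-\rho R$ for $2\le k\le r$. Thus $x\notin Q_r$. By compactness there is $\kappa\in(0,1]$ such that $\max_{k\le r}l_k\ge\kappa$ on $Q_r$ for every $r$.

Put $M=8R/\kappa$ and define the non-singular matrix $A$ by $(Ax)_k=M^{-k}l_k(x)$. Write $u^*=\max_ku_k$. Since $|l_k|\le2R$ on $Q_r$, every $u=Ax$ with $x\in Q_r$ satisfies

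$$u^*\ge\kappa M^{-r},\qquad u_k\le u^*/4\quad\text{for }k>r.\tag{14}$$

*Step 2: the design matrix.* Let $\Sigma=\mathbf 1\mathbf 1^T+\iota I$ with $0<\iota\le1$. For positive definite $\Omega$, let $h(u,\Omega)$ minimize $\frac12h^T\Omega h-u^Th$ over $h\ge0$. It is continuous in $(u,\Omega)$.

Take $\Omega=\Sigma$ and $t=\sum_kh_k$. The optimality conditions are $u_k\le t+\iota h_k$, with equality when $h_k>0$. They imply that $u^*\le(1+\iota)t$. If $u^*>0$, then $h\ne0$, and the condition is strict at every $k$ with $u_k<u^*/(1+\iota)$. Both properties persist under small changes of $(u,\Omega)$.

By expression (14) and compactness, for all $\Omega$ near $\Sigma$ and all $x\in Q_r$,

$$h(Ax,\Omega)\text{ is non-zero and supported on }\{1,\ldots,r\}.\tag{15}$$

Consider also the open set of $u$ for which either $u^*<0$, or $u^*>0$ and all but one of the coordinates are below $u^*/(1+\iota)$. There $h$ has at most one non-zero entry, and this too persists under small changes. Ties among the coordinates of $A\xi$ have probability 0, as does $(A\xi)^*=0$. We may thus fix $\iota$ so that $A\xi$ lies in this set with probability at least $1-\omega$.

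*Step 3: a distribution.* Let $e_i$ be the coordinate vectors and $n=p^2+p$. Let $v_1,\ldots,v_{p^2}$ be the vectors $\vartheta Ae_i$ and $\vartheta A(e_i\pm e_j)$, $i<j$. Take $\vartheta>0$ so small that $n\Sigma-\sum_{i\le p^2}v_iv_i^T$ is positive definite, and let the remaining $p$ vectors be the columns of its square root.

With $Z$ uniform on $\{1,\ldots,n\}$ and independent random signs $\varepsilon$ and $\varepsilon'$, put

$$X=\varepsilon'v_Z,\qquad Y=X^T\beta+\sigma_Z\varepsilon,\qquad\beta=\tau\Sigma^{-1}\mathbf 1 .$$

Then $E[XX^T]=\Sigma$ and $\gamma=\tau\mathbf 1$, so $\tilde\beta=0$. Also

$$\operatorname{cov}(XY)=D+\frac1n\sum_i(\sigma_i^2-1)v_iv_i^T,\qquad D=\operatorname{cov}(XX^T\beta)+\Sigma .$$

For large $L$, the matrix $LI-A^{-1}DA^{-T}$ is diagonally dominant with positive diagonal. It is therefore a non-negative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. Hence we can choose all $\sigma_i\ge1$ so that $\operatorname{cov}(XY)=LAA^T$. Assumption 1 holds for some $K$.

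*Step 4: non-coverage.* In probability, $\hat\Sigma\to\Sigma$, $\hat\beta\to0$ and $\hat V\to LAA^T$. The vector $\xi_N=(N/L)^{1/2}A^{-1}(\hat\gamma-\gamma)$ converges in distribution to $\xi$.

With probability tending to 1, each member of $\mathcal R_N(c_r)$ solves the sample problem with linear coefficient $\tau\mathbf 1+(L/N)^{1/2}Ax$ for some $x\in\mathbb B(\xi_N,c_r+\eta)$. For $\|x\|\le R$ and large $N$, that solution is $(L/N)^{1/2}h(Ax,\hat\Sigma)$. Indeed, its scores equal $\tau$ on its support, and elsewhere they lie between $\tau-O(N^{-1/2})$ and $\tau$.

Suppose that $\|\xi_N\|<R-c_m-1$ and that the first $r-1$ coordinates of $\xi_N$ have norm exceeding $c_r+2\eta$. All the points $x$ above then lie in $Q_r$. Statement (15) gives $|U_N(c_r)|\le r$ and $0\notin\mathcal R_N(c_r)$. Thus $\hat r\le r$ and $\tilde\beta\notin\mathcal C_N$. The lower limit of the non-coverage is therefore at least

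$$\operatorname{Prob}\{S_{r-1}>(c_r+2\eta)^2\text{ for some }2\le r\le m\}-\operatorname{Prob}(\|\xi\|\ge R-c_m-1).$$

Choosing $\eta$ small and $R$ large at the outset proves the first claim. The claim about $\hat s$ follows from step 2 and the portmanteau theorem. ∎

### A.4. Proofs of corollaries 1 and 2

By Donsker's theorem and the reflection principle, $\max_{r\le m}(S_r-r)/\sqrt{2m}$ converges in distribution to the absolute value of a standard normal variable. Since $\ell_m(\omega)=o(\sqrt m)$, part (a) of corollary 1 follows from theorems 1 and 2 on letting $\omega\downarrow0$.

The law of the iterated logarithm (Hartman and Wintner, 1941) gives

$$\limsup_r\frac{S_r-r}{\sqrt{r\log\log r}}=2\qquad\text{almost surely}.$$

With theorem 2 this proves part (b).

For part (c), choose $3\le n_1<n_2<\dots$ such that

$$\operatorname{Prob}\{S_r-r\ge(2+1/i)\sqrt{r\log\log r}\text{ for some }r\ge n_i\}\le2^{-i-2}\alpha .$$

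Put $t_r=(2+1/i)\sqrt{r\log\log r}$ for $n_i\le r<n_{i+1}$, and $t_r=\chi^2_{n_1}(\alpha/4)$ for $r<n_1$. The probability that $S_r\ge r+t_r$ for some $r$ is at most $\alpha/2$. Take $c_r^2=r+\max_{k\le r}t_k+\ell_r(\alpha/2)$ and apply theorem 1.

For corollary 2, apply theorem 2 with all radii equal to $c=\max(d_0,d_1)$, so that $\mathcal C_N=\mathcal R_N(c)$. When $\hat s\le1$ this set contains $\mathcal R_N(d_{\hat s})$. Hence $\alpha\ge\operatorname{Prob}(S_{p-1}>c^2)-2\omega$ for every $\omega>0$. ∎

### A.5. Proof of theorem 3

Let $C$ be convex, let $\Pi$ be an orthogonal projection of rank $d\ge1$, and let $\bar F_d$ be the survival function of the $\chi_d$-distribution. We claim that

$$\operatorname{Prob}\{\mathbb B(\xi,c)\subset C,\ \|\Pi\xi\|\ge c\}\le\bar F_d(c)\operatorname{Prob}(\xi\in C).\tag{16}$$

Condition on $\xi-\Pi\xi$ and on the direction of $\Pi\xi$. The length $\|\Pi\xi\|$ still has the $\chi_d$-distribution. The lengths for which $\xi\in C$ form an interval, with end points $t_1\le t_2\le\infty$, and the event on the left requires a length in $[t_1+c,t_2]$. If this range is non-empty, then

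$$\frac{\bar F_d(t_1+c)-\bar F_d(t_2)}{\bar F_d(t_1)-\bar F_d(t_2)}\le\frac{\bar F_d(t_1+c)}{\bar F_d(t_1)}\le\bar F_d(c),$$

where the last step uses log-concavity of $\bar F_d$. This proves inequality (16).

By the optimality conditions, the sets $C_s=\{x:\operatorname{sgn}b(x)=s\}$ are convex, and they partition $\mathbb R^p$. If $s\ne\operatorname{sgn}\tilde\beta$, then $0\notin C_s$, so some unit vector $v$ has $v^Tx\ge0$ on $C_s$. The inclusion $\mathbb B(\xi,c)\subset C_s$ forces $v^T\xi\ge c$. Inequality (16) with $d=1$ gives

$$\operatorname{Prob}\{\mathbb B(\xi,c)\subset C_s\}\le2\bar\Phi(c)\operatorname{Prob}(\xi\in C_s).$$

Now let $s=\operatorname{sgn}\tilde\beta$, with support $J$, and suppose that $\mathbb B(\xi,c)\subset C_s$. If $J$ is empty then $\mathcal R(c)=\{\tilde\beta\}$. Otherwise let $\Pi$ project on the span of $a_j$, $j\in J$. When $\|\Pi\xi\|\le c$, the point $\xi-\Pi\xi$ lies in the ball, and its solution is supported on $J$ and hence equals $\tilde\beta$. By inequality (16), non-coverage within this cell has probability at most $\bar F_{|J|}(c)\operatorname{Prob}(\xi\in C_s)$.

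Apply lemma 1 with one pair for each sign vector $s$ having $d\le m$ non-zero entries. For part (a), use only $s\ne\operatorname{sgn}\tilde\beta$, with $W_s=\{b:\operatorname{sgn}b=s\}$ and radius $c$. For part (b), use all $s$, remove $\tilde\beta$ from $W_s$ and take radius $q_d$. Summing the bounds above over $s$ and letting $\eta\downarrow0$ proves both parts, since $2\bar\Phi(q_d)\le\alpha$.

For sharpness, use the construction of Section A.3 with $m=2$ and all radii equal to $c$. On $Q_2$, the forms $l_1$ and $l_2$ have strictly opposite signs. The solution therefore has support $\{1\}$ if $x_1>0$ and $\{2\}$ if $x_1<0$. As in step 4 there, the region is decisive with the wrong signs when $\|\xi_N\|<R-c-1$ and the first coordinate of $\xi_N$ exceeds $c+2\eta$ in absolute value. The limiting probability of this event can be made arbitrarily close to $2\bar\Phi(c)$. ∎

### A.6. Proof of theorem 4

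Put $\theta'=(1+\theta)/2$.

*Part (a).* We use the witness argument of Wainwright (2009). Let $r^0$ be the residual vector of the lasso restricted to $J$. That fit is consistent for $\beta$, so $\max_i|r_i^0-\varepsilon_i|\to0$ in probability. The columns outside $J$ are independent of $r^0$. Hoeffding's inequality gives, with probability tending to 1,

$$\max_{j\notin J}\Big|\sum_ix_{ij}r_i^0\Big|\le\theta'\sqrt{2N\log p}<N\tau .$$

Hence $r^0$ is also the residual vector of the full lasso.

Lasso residuals are a non-expansive function of the response (Tibshirani and Taylor, 2012). A perturbation with $\|w\|\le c$ thus moves the restricted residual by at most $2c$, and each sum above by at most $2c\sqrt N$. As $p\to\infty$, the strict inequality with $N\tau$ persists, so every member of $\mathcal R_N(c)$ is supported on $J$. The perturbed restricted fits converge to $\beta$ uniformly in $w$, which gives their signs.

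*Part (b).* We use the standard truncated likelihood ratio argument for a single signal at an unknown location (see Ingster and Suslina, 2003). Let $P_0$ be the distribution in Section 5.2 and put $\mu=\theta'\sqrt{2\log(p)/N}>\tau$. For $j\notin J$, let $P_j$ have density $1+\mu X_j\varepsilon$ with respect to $P_0$. Then $P_j\in\mathcal P(K)$ for large $N$, and $\tilde\beta_j=\mu-\tau>0$ under $P_j$.

The likelihood ratios $L_j=\prod_i(1+\mu x_{ij}\varepsilon_i)$ are independent under $P_0$. Under $P_j$, the variable $\log L_j$ has mean $\{\theta'^2+o(1)\}\log p$ and variance $O(\log p)$. Since $\theta'^2<\theta'$, the truncated ratio $L_j'=L_j\mathbf 1(L_j\le p^{\theta'})$ has $P_0$-mean tending to 1. Its variance is at most $p^{\theta'}$. The average $\bar L'$ over the $p'=p-|J|$ indices therefore tends to 1 in mean square.

Put $k=p^{(1-\theta)/4}$, so that $kp^{\theta'}/p'\to0$. Uniform coverage gives

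$$\alpha+o(1)\ge\frac1{p'}\sum_{j\notin J}P_j(j\notin\hat U)\ge E_0\Big[\mathbf 1(|\hat U|\le k)\Big(\bar L'-\frac{kp^{\theta'}}{p'}\Big)\Big]=P_0(|\hat U|\le k)-o(1).\qquad∎$$
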